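\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{SignReLU neural networks and their exact depth hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SignReLU networks multiply and divide without error. We ask how many hidden layers they need to realize a function exactly when the width is unrestricted. Arithmetic needs three: every rational function with a nonvanishing denominator on a cube is realized with three hidden layers, and two do not suffice. In general, however, no number of layers is enough. For every $L$, the tournament network that computes $\max\{0,x_1,\dots,x_{2^{L-1}}\}$ with ReLU computes, with SignReLU, a function that needs all of its $L$ hidden layers. Thus the logarithmic depth conjecture of Hertrich, Basu, Di Summa and Skutella, which is false for ReLU, holds for SignReLU. The lower bound assumes nothing about widths or weights, survives when the affine layers are replaced by arbitrary $C^2$ maps, and applies to almost every sufficiently wide network without biases. In contrast, every SignReLU network is a uniform limit of networks with three hidden layers and a fixed width.
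\end{abstract}

\noindent keywords: Deep neural networks, SignReLU activation, Exact representation, Depth hierarchy

\section{Introduction}

A basic task in the theory of deep learning is to explain what an additional layer contributes. The strongest possible answer is that it creates functions which a shallower network cannot express at any width. Whether this happens depends on the activation.

A neural network of depth $L$, that is, with $L$ hidden layers, is a map
\begin{equation}\label{net}
\Phi=\cG_{L+1}\circ\rho\circ\cG_L\circ\cdots\circ\rho\circ\cG_1 ,
\end{equation}
where the $\cG_i$ are affine and the activation $\rho$ is applied to every coordinate. Its width is the largest number of neurons in a hidden layer. Throughout, $\rho$ is the SignReLU function \cite{LS},
\[
\rho(t)=\begin{cases} t, & t\ge 0,\\ t/(1-t), & t<0.\end{cases}
\]
It is continuously differentiable, and its second derivative jumps at the origin.

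Li, Feng and Zhou \cite{LFZ} built their approximation theory for this activation on exact identities. They realized the product with depth $4$, the quotient with depth $6$, and univariate rational functions of degree $n$ with depth $O(n)$. They also showed that a ReLU network is a uniform limit of SignReLU networks with the same architecture. These facts suggest the following question.

\begin{question}
Is there a depth at which SignReLU networks of unrestricted width already realize everything that deeper SignReLU networks realize?
\end{question}

\subsection{Related work}

For ReLU, depth $\lceil\log_2(d+1)\rceil$ realizes all continuous piecewise linear functions of $d$ variables \cite{ABMM}. Hertrich, Basu, Di Summa and Skutella \cite{HBDS} conjectured that every layer up to this bound adds new functions, or equivalently that $\max\{0,x_1,\dots,x_{2^s}\}$ needs depth $s+1$. This is true for integer weights \cite{HHL}. Other growing lower bounds are known for decimal weights \cite{AHM}, for prescribed breakpoints \cite{GHL}, and for monotone or input convex networks \cite{BBHRY}. Without restrictions the conjecture is false \cite{BBHSY}. A result of 2026, which we know through the account in \cite[Section 5.2]{NN}, states that two hidden layers realize every ReLU network. Exact representations of piecewise polynomials at small depth, using step functions and powers of ReLU, are studied in \cite{HJX,PP}. The separations of Telgarsky \cite{Tel} and Safran \cite{Saf} are of a different kind, since they bound the size of a shallower network from below.

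For some other activations, depth can be read from the analytic pieces of the output. For powers of ReLU, the depth bounds the degree. For generic $\tanh$ networks, the complex singularities determine the architecture \cite{Fef}. No such argument can give a hierarchy for SignReLU, because we shall see that every analytic piece is locally realized at depth three. Nor can the neurons of an arbitrary network be recovered from its output, as the identity
\begin{equation}\label{cancel}
\rho(y+x|x|)+\rho(y-x|x|)=\rho(y+x^2)+\rho(y-x^2)
\end{equation}
illustrates. We know of no earlier lower bound on the exact depth of SignReLU networks.

We borrow several ideas. The construction of squares from reciprocals comes from \cite{ZSY,LFZ}. That earlier neurons bend the zero set of a later neuron is the basis of the reconstruction of generic ReLU networks in \cite{RK}. Our passage through nested submanifolds is analogous to Parshin's iterated residues \cite{Par}. Producing polynomials from difference quotients of the activation is classical \cite{Pin}, and sets of networks of a fixed size are known to be nonclosed for many activations \cite{PRV}.

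\medskip\noindent{\bf Contributions.}
We first find the exact depth of arithmetic: two layers for polynomials and three for rational functions (Theorem~\ref{rational}). In one variable, two layers realize every network (Theorem~\ref{onedim}). Our main result is that the answer to the Question is nevertheless negative, with a strict gain at every layer (Theorem~\ref{main}), and that networks which cannot be made shallower are typical (Theorem~\ref{generic}). The proof constructs an additive invariant from iterated jumps of second derivatives. Finally, the hierarchy collapses to three layers if limits at a fixed width are allowed (Theorem~\ref{closure}). The proofs are in the Appendix.

\subsection{Notations}

Let $\Omega=[-1,1]^d$, and let $\cS_L(d)$, or simply $\cS_L$, be the set of real functions on $\Omega$ realized by SignReLU networks of depth $L$ and any finite width. Thus $\cS_0$ consists of the affine functions. We write $Du$ for the differential of $u$, $e_i$ for the coordinate vectors, $\delta_y$ for the unit mass at $y$, and $t_-=\max\{-t,0\}$.

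A \emph{generalized network} of depth $L$ is a composition \eqref{net} in which the $\cG_i$ are arbitrary $C^2$ maps on open subsets of Euclidean spaces of any finite dimensions. In such a network, products, quotients, softmax layers and whole subnetworks with smooth activations cost no depth.

\section{Theoretical results on exact depth}

\subsection{Basic properties of the depth classes}

The following lemma collects observations from \cite{LFZ}.

\begin{lem}\label{basic}
Each $\cS_L$ is a vector space, and $\cS_L\subset\cS_{L+1}$. If $g\in\cS_L$ has no zero on $\Omega$, then $1/g\in\cS_{L+1}$.
\end{lem}

Three applications of it give all rational functions, whatever their degree and number of variables.

\begin{thm}\label{rational}
Let $P,Q$ be real polynomials in $d$ variables, and let $Q$ have no zero on $\Omega$.
\begin{enumerate}
\item[\rm(i)] $P\in\cS_2$ and $P/Q\in\cS_3$. If $P$ and $Q$ are affine, then $P/Q\in\cS_2$.
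\item[\rm(ii)] $x_1^2\notin\cS_1$, and $1/(1+x_1^2+x_2^2)\notin\cS_2$ when $d\ge2$.
\end{enumerate}
\end{thm}

In particular, the product and division gates of \cite{LFZ} can both be built with depth two. In one variable the Question has a positive answer.

\begin{thm}\label{onedim}
For every $L\ge2$, the class $\cS_L(1)$ consists exactly of the $C^1$ functions on $[-1,1]$ that are rational on each interval of a finite partition.
\end{thm}

\subsection{A strict depth hierarchy}

Put $\mu(a,b)=a+\rho(b-a)$, and define functions of $2^s$ variables by
\[
T_0(x)=x,\qquad T_{s+1}(x,y)=\mu\bigl(T_s(x),T_s(y)\bigr),\qquad F_s=\rho\circ T_s .
\]
With ReLU in place of $\rho$, we would have $\mu(a,b)=\max\{a,b\}$ and $F_s=\max\{0,x_1,\dots,x_{2^s}\}$.

\begin{thm}\label{main}
For every $s\ge0$, the function $F_s$ is realized on $\Omega$ by a SignReLU network of depth $s+1$ with $O(2^s)$ nonzero weights. No generalized network of depth at most $s$ agrees with $F_s$ on a neighborhood of the origin. Consequently,
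\[
\cS_0(d)\subsetneq\cS_1(d)\subsetneq\cdots\subsetneq\cS_{\lceil\log_2(d+1)\rceil}(d)
\qquad\text{for every } d\ge1 .
\]
\end{thm}

The tournament is not exceptional. The next theorem covers, for example, networks with independent Gaussian weights and zero biases.

\begin{thm}\label{generic}
Fix a fully connected architecture of depth $L\ge1$ in which the input and every hidden layer have dimension greater than $2^{L-1}$, and set all biases to zero. For Lebesgue almost every choice of weights, no generalized network of depth less than $L$ agrees with the resulting SignReLU network on a neighborhood of the origin.
\end{thm}

Both theorems follow from a criterion that can be checked at one input. Number the neurons of a generalized network $1,\dots,N$. Let $u_b(x)$ be the argument of $\rho$ in neuron $b$, and let $u_0(x)$ be the output, which we assign to layer $L+1$. Let $J_{ab}(x)$ be the derivative of $u_a$ with respect to the output of neuron $b$. Explicitly, if $a$ is in layer $\ell'$ and $b$ is in layer $\ell<\ell'$, then $J_{ab}$ is the $(a,b)$ entry of
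\begin{equation}\label{J}
D\cG_{\ell'}\,R_{\ell'-1}\,D\cG_{\ell'-1}\cdots R_{\ell+1}\,D\cG_{\ell+1},
\end{equation}
where $R_i$ is the diagonal matrix of the values of $\rho'$ in layer $i$. Otherwise $J_{ab}=0$. All $J_{ab}$ are continuous in $x$. For a sequence $\tau=(j_1,\dots,j_n)$ of $n=2^s$ neurons, set
\begin{equation}\label{Delta}
\Delta_\tau=J_{0j_1}\prod_{k\in\{1,2,4,\dots,n/2\}}
\det\bigl(J_{j_aj_b}\bigr)_{1\le a\le k<b\le 2k},
\end{equation}
where the product is empty if $n=1$. We call neuron $b$ \emph{critical at $p$} if $u_b(p)=0$.

\begin{prop}\label{criterion}
Let $\tau=(j_1,\dots,j_n)$, with $n=2^s$, be a sequence of neurons of a generalized network $\Psi$, all critical at $p$. Suppose that
\begin{enumerate}
\item[\rm(i)] $Du_{j_1}(p),\dots,Du_{j_n}(p)$ are linearly independent, and their span does not contain $Du_b(p)$ for any other neuron $b$ critical at $p$;
\item[\rm(ii)] $\Delta_\tau(p)\ne0$.
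\end{enumerate}
Then no generalized network of depth at most $s$ agrees with $\Psi$ on a neighborhood of $p$.
\end{prop}

Here is the idea. The jumps of the second derivative of the output determine a weighted sum of the hypersurfaces $\{u_b=0\}$. The curvature of these hypersurfaces jumps in turn, which determines a weighted sum of submanifolds of codimension two, and so on. Every step is additive, so cancellations such as \eqref{cancel} do no harm. After $n$ steps we antisymmetrize the weights in blocks of sizes $1,2,4,\dots$, which produces the determinants in \eqref{Delta}. Each nonzero determinant forces one more layer. The argument uses the continuity of $\rho'$, and so does not apply to ReLU.

\begin{rem}
The proofs of Theorems~\ref{main} and~\ref{generic} use only that $\rho$ is $C^1$, is the identity on $[0,\infty)$, and is $C^2$ on $(-\infty,0]$ with $\rho''(0-)\neq0$. Both theorems therefore hold for ELU, and for PDELU with $t>1$, when $\alpha=1$ in the notation of \cite{LFZ}.
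\end{rem}

\subsection{Approximation at depth three with a fixed width}

Once limits are allowed, the hierarchy disappears, even if the width may not depend on the accuracy.

\begin{thm}\label{closure}
\begin{enumerate}
\item[\rm(i)] For every $L$ and $f\in\cS_L(d)$ there is a width $W$ such that, for every $\varepsilon>0$, some SignReLU network $\Phi$ of depth $3$ and width at most $W$ satisfies $\|f-\Phi\|_{L_\infty(\Omega)}\le\varepsilon$.
\item[\rm(ii)] Let $s\ge3$ and fix $W$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every SignReLU network of depth $3$ and width at most $W$ that approximates $F_s$ within $\varepsilon$ on $\Omega$ has a weight or bias of modulus at least $\varepsilon^{-c}$.
\end{enumerate}
\end{thm}

\begin{rem}
Li, Feng and Zhou close by suggesting that ReLU and SignReLU be combined. If one grants the two-layer theorem for ReLU reported in \cite{NN}, which we use nowhere else, then mixed networks of depth six realize every SignReLU network on $\Omega$ exactly. Indeed, finite maxima of finite minima of polynomials form a lattice-ordered ring \cite{HI}, and $\rho(F/G)=F/(G+F_-)$ for $G>0$. So every SignReLU network is a quotient $F/G$ of elements of this ring with $G>0$. Two layers compute the polynomials, two ReLU layers compute $F$ and $G$, and two layers divide. By Theorem~\ref{main}, the ReLU neurons cannot be removed at any bounded cost in depth.
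\end{rem}

\section{Conclusion and further remarks}

Three SignReLU layers perform all rational arithmetic and approximate any deeper network at a fixed width. Yet for every $L$ there are functions of $2^{L-1}$ variables whose exact depth is $L$. The obstruction lies in how the rational pieces are joined.

Our lower bound grows with the dimension. We do not know whether the classes $\cS_L(d)$ stabilize for a fixed $d\ge2$. If they do, this happens no earlier than at depth $\max\{3,\lceil\log_2(d+1)\rceil\}$. We also do not know whether depth two suffices in Theorem~\ref{closure}(i). We have not tried to minimize the widths in the upper bounds.

\appendix

\section{Proof of Lemma~\ref{basic}, Theorem~\ref{rational} and Theorem~\ref{onedim}}

\begin{proof}[\bf Proof of Lemma~\ref{basic}]
Linear combinations are obtained by placing networks side by side. For large $M$ we have $g=\rho(g+M)-M$ on $\Omega$. If $g$ has no zero, we may assume $g\ge a>0$, and then $\rho(1-g/a)=a/g-1$.
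\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{rational}]
When $\ell$ runs over a nonempty open set of affine functions, the powers $\ell^n$ span the polynomials of degree at most $n$. Indeed, a linear functional that annihilates these powers annihilates every monomial, by the multinomial theorem.

\smallskip\noindent{\bf Step 1: Two layers.}
Let $\ell,m$ be affine with $\ell>0$ on $\Omega$. Let $n\ge1$, and let $a_1,\dots,a_n$ be distinct and so large that $m+a_i\ell>0$ on $\Omega$. Partial fractions in the variable $m/\ell$ give constants $c_i$ with
\[
\frac{\ell^{\,n-1}}{\prod_{i=1}^n(m+a_i\ell)}=\sum_{i=1}^n\frac{c_i}{m+a_i\ell}\in\cS_1 .
\]
This function is positive, so its reciprocal is in $\cS_2$. The polynomials $\prod_i(t+a_i)$ that arise fill an open subset of the monic polynomials of degree $n$, so $t^n$ is a linear combination of them. Hence $m^n/\ell^{\,n-1}\in\cS_2$. Varying $m$, we get
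\begin{equation}\label{two}
P/\ell^{\,n-1}\in\cS_2\qquad\text{whenever }\deg P\le n .
\end{equation}
The cases $\ell=1$ and $n=2$ are the two assertions about $\cS_2$ in (i).

\smallskip\noindent{\bf Step 2: Three layers.}
Take $n>\max\{\deg P,\deg Q\}$. By \eqref{two}, the nonvanishing function $Q/\ell^{\,n-1}$ is in $\cS_2$. So $\ell^{\,n-1}/Q\in\cS_3$ for every affine $\ell$ that is positive on $\Omega$. A linear combination of these functions equals $P/Q$.

\smallskip\noindent{\bf Step 3: Lower bounds.}
By restriction we may take $d=1$ for the first claim of (ii) and $d=2$ for the second. Let $E$ be the span of the real affine functions and the reciprocals of nonzero real affine functions. On some nonempty open subset of $\Omega$, every neuron of a given network stays on one of the branches $t$ and $-1+1/(1-t)$. There, a network of depth one agrees with an element of $E$. Since $x_1^2\notin E$, the first claim follows.

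A network of depth two for $1/Q$, where $Q=1+x_1^2+x_2^2$, would similarly give an identity of rational functions
\[
1/Q=g_0+\sum_{j\ge1} c_j/g_j,\qquad g_0\in E,\quad g_j\in E\setminus\{0\}.
\]
As $Q$ is irreducible, it divides the numerator of some $g_j$ with $j\ge1$. This $g_j$ vanishes at all but finitely many points of the conic $C=\{Q=0\}\subset\mathbb C^2$. Write $g_j=\ell_0+\sum_{i=1}^r a_i/\ell_i$, where $a_i\neq0$ and $\ell_1,\dots,\ell_r$ are nonconstant and pairwise nonproportional.

If $r\ge1$, then $Q$ restricts to a quadratic without real roots on the line $\ell_1=0$, so this line meets $C$ at a nonreal point. No other $\ell_i$ with $i\ge2$ vanishes there, because distinct real lines meet only in real points. Thus $g_j$ is unbounded on $C$ near that point, a contradiction. If $r=0$, then $\ell_0$ vanishes on $C$, so $g_j=0$, again a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{onedim}]
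By induction on the depth, every network is $C^1$ and piecewise rational. Conversely, such a function is determined up to an affine function by its second derivative. That derivative is a finite sum of terms $\mathbf 1_I\,(P/Q)''$, where $I$ is a closed interval and $Q>0$ on $I$. It suffices to show that each term is, almost everywhere, the second derivative of an element of $\cS_2$.

\smallskip\noindent{\bf Step 1: One layer.}
For real $\zeta\ne t$, the second derivative of $\rho\bigl((x-t)/(\zeta-t)\bigr)$ is zero on the side of $t$ that contains $\zeta$, and is $2(\zeta-t)(\zeta-x)^{-3}$ on the other side. Taking for $t$ the two endpoints of $I$, we obtain $\mathbf 1_I\,(x-\zeta)^{-3}$ as the second derivative of an element of $\cS_1$, for every real $\zeta\notin I$. Hence $\cS_1$ contains every $C^1$ function that is piecewise a sum of an affine function and simple fractions with real poles.

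\smallskip\noindent{\bf Step 2: Two layers.}
Fix $I$, $Q$ and $n>\deg Q$. Let $P$ have degree $n$, have $n$ distinct real roots, and be positive on $I$. Put $g=Q/P$ on $I$. At each endpoint of $I$, one of $g$ and $1/g$ has a nonnegative outward derivative. Continue that one by its tangent line. This extends $g$ to a positive $C^1$ function on $[-1,1]$, which lies in $\cS_1$ by Step 1. So $1/g\in\cS_2$.

On each of the two outer intervals, $1/g$ is affine or is the reciprocal of a positive affine function. By Step 1, subtracting an element of $\cS_1$ leaves a function with second derivative $\mathbf 1_I\,(P/Q)''$. The polynomials $P$ considered form a nonempty open subset of those of degree at most $n$, and therefore span them.
\end{proof}

\section{Proof of Proposition~\ref{criterion}}

Call a $C^1$ map $u$ \emph{expandable} if at every point $p$ of its domain
\begin{equation}\label{expand}
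u(p+h)=u(p)+Du(p)h+Q_u(p;h)+o(|h|^2),
\end{equation}
where $Q_u(p;\cdot)$ is continuous and $Q_u(p;th)=t^2Q_u(p;h)$ for $t\ge0$. No uniformity in $p$ is required. The function $Q_u$ is uniquely determined, and we set
\[
Ku(p;h)=Q_u(p;h)-Q_u(p;-h).
\]
Every $C^2$ map is expandable with $Ku=0$. The activation is expandable too, with $K\rho(t;\cdot)=0$ for $t\neq0$ and
\[
\kappa(h):=K\rho(0;h)=-h|h| .
\]
We only use that $\kappa$ is continuous and vanishes exactly at $0$.

\begin{lem}\label{chain}
In a generalized network every $u_a$, $0\le a\le N$, is expandable, and
\begin{equation}\label{kink}
Ku_a(p;h)=\sum_{b\ge1:\ u_b(p)=0}J_{ab}(p)\,\kappa\bigl(Du_b(p)h\bigr).
\end{equation}
\end{lem}

\begin{proof}
Let $g$ and $u$ be expandable. By homogeneity and uniform continuity on bounded sets,
\[
Q_g\bigl(u(p);Du(p)h+o(|h|)\bigr)=Q_g\bigl(u(p);Du(p)h\bigr)+o(|h|^2).
\]
Substituting one expansion into the other shows that $g\circ u$ is expandable, with
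\[
K(g\circ u)(p;h)=Dg(u(p))\,Ku(p;h)+Kg\bigl(u(p);Du(p)h\bigr).
\]
So the vectors $u^{(\ell)}$ of the arguments of $\rho$ in layer $\ell$ satisfy $Ku^{(1)}=0$ and
\[
Ku^{(\ell+1)}=D\cG_{\ell+1}\Bigl[R_\ell\,Ku^{(\ell)}
+\bigl(\mathbf 1_{\{u_b=0\}}\,\kappa(Du_b\,h)\bigr)_{b\text{ in layer }\ell}\Bigr].
\]
Unrolling this recursion and comparing with \eqref{J} gives \eqref{kink}.
\end{proof}

The next lemma freezes the coefficients of an identity at the origin and then keeps only one tangent space. We write points as $(y,z)\in\RR^m\times\RR^{d-m}$. A \emph{graph} is a set that near the origin has the form $\{y=\Gamma(z)\}$, with $\Gamma\in C^1$ and $\Gamma(0)=0$. It is \emph{horizontal} if $D\Gamma(0)=0$. For $m=d$, a graph is locally the origin and counts as horizontal.

\begin{lem}\label{freeze}
Let finitely many sets $E_i\subset\RR^d$ contain the origin. Let $w_i$ be maps from $E_i$ to one finite-dimensional vector space, continuous at the origin, such that
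\[
\sum_{i:\ p\in E_i}w_i(p)=0\qquad\text{for all }p\text{ near }0 .
\]
Suppose that $E_i$ is a graph $\{y=\Gamma_i(z)\}$ whenever $w_i(0)\ne0$, and let $H$ index the horizontal ones among these. Then the vector-valued measure $\sum_{i\in H}w_i(0)\,\delta_{\Gamma_i(z)}$ is zero for all $z$ near $0$.
\end{lem}

\begin{proof}
The function $p\mapsto\sum_{i:\,p\in E_i}w_i(0)$ takes finitely many values and tends to zero as $p\to0$. It therefore vanishes near the origin. This means that $\sum_{i:\,w_i(0)\ne0}w_i(0)\,\delta_{\Gamma_i(z)}=0$ for $z$ near $0$.

If $\Gamma_i$ is horizontal and $\Gamma_j$ is not, then $D(\Gamma_i-\Gamma_j)\neq0$ on a small ball, so $\{\Gamma_i=\Gamma_j\}$ is closed and nowhere dense in that ball. Outside the union of these finitely many sets, the horizontal and the nonhorizontal terms have disjoint supports, so the two groups vanish separately. For every continuous $\psi$, the continuous function $\sum_{i\in H}w_i(0)\,\psi(\Gamma_i(z))$ thus vanishes on a dense subset of a fixed ball, and hence on the whole ball.
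\end{proof}

We now construct the invariant. Let $u_0,\dots,u_N$ be expandable functions near $0\in\RR^d$, with $u_b(0)=0$ for $b\ge1$, that satisfy \eqref{kink} for some continuous functions $J_{ab}$. Call a sequence $\tau=(j_1,\dots,j_m)$ in $\{1,\dots,N\}$ \emph{admissible} if, for each $i\le m$,
\[
\alpha_i:=\partial_iu_{j_i}(0)\ne0
\qquad\text{and}\qquad
\partial_ru_{j_i}(0)=0\quad\text{for all }r>i .
\]

\begin{lem}\label{invariant}
In this setting, let $n=2^s\le d$. If $u_0\equiv0$, then
\begin{equation}\label{sum}
\sum_{\tau\text{ admissible of length }n}\gamma_\tau\,\Delta_\tau(0)=0,
\qquad\text{where}\quad
\gamma_\tau=\frac{\kappa(\alpha_1)\cdots\kappa(\alpha_n)}
{\prod_{k\in\{1,2,4,\dots,n/2\}}\alpha_1\cdots\alpha_k}\neq0 .
\end{equation}
\end{lem}

\begin{proof}
For an admissible $\tau$ of length $m$, write
\[
u_\tau=(u_{j_1},\dots,u_{j_m})^\top,\qquad
J_{\tau b}=(J_{j_1b},\dots,J_{j_mb})^\top,\qquad
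A_\tau=(\partial_ru_{j_i})_{1\le i,r\le m}.
\]
The matrix $A_\tau(0)$ is lower triangular with diagonal $\alpha_1,\dots,\alpha_m$. By the implicit function theorem, $\{u_\tau=0\}$ is a horizontal graph $\{y=\Gamma_\tau(z)\}$ in $\RR^m\times\RR^{d-m}$. Define $c_\tau\in\RR^1\otimes\RR^2\otimes\cdots\otimes\RR^{m-1}$, a scalar when $m=1$, recursively by
\begin{equation}\label{tensor}
c_{(b)}=J_{0b}(0)\,\kappa(\partial_1u_b(0)),\qquad
c_{(\tau,b)}=\kappa(\partial_{m+1}u_b(0))\;c_\tau\otimes\bigl(A_\tau(0)^{-1}J_{\tau b}(0)\bigr).
\end{equation}
We claim that, for $1\le m\le n$,
\begin{equation}\label{cycle}
\sum_{\tau\text{ admissible of length }m}c_\tau\,\delta_{\Gamma_\tau(z)}=0
\qquad\text{for all }z\text{ near }0 .
\end{equation}

\smallskip\noindent{\bf Step 1: The case $m=1$.}
Since $Ku_0(p;e_1)=0$, formula \eqref{kink} is the hypothesis of Lemma~\ref{freeze} for $E_b=\{u_b=0\}$ and $w_b=J_{0b}\,\kappa(\partial_1u_b)$. If $w_b(0)\ne0$, then $\partial_1u_b(0)\neq0$, so $E_b$ is a graph. It is horizontal exactly when $(b)$ is admissible. This proves \eqref{cycle} for $m=1$.

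\smallskip\noindent{\bf Step 2: The bending of one graph.}
Let $\tau$ be admissible of length $m<n$, and let $p=(\Gamma_\tau(z),z)$ be near the origin. Let $e$ be the first coordinate vector of $\RR^{d-m}$, and put
\[
v_\tau(p)=\bigl(D\Gamma_\tau(z)e,\;e\bigr),\qquad
r_\tau(t)=\Gamma_\tau(z+te)-\Gamma_\tau(z)-tD\Gamma_\tau(z)e=o(t).
\]
Then $v_\tau$ is continuous on the graph, $v_\tau(0)=e_{m+1}$, and $Du_\tau(p)v_\tau(p)=0$. The map $u_\tau$ vanishes at $p+tv_\tau(p)+(r_\tau(t),0)$. So \eqref{expand} gives, as $t\downarrow0$,
\[
0=A_\tau(p)\,r_\tau(\pm t)+t^2Q_{u_\tau}\bigl(p;\pm v_\tau(p)\bigr)+o(t^2).
\]
Subtracting the two equations and using \eqref{kink}, we obtain
\begin{equation}\label{bend}
\lim_{t\downarrow0}\frac{r_\tau(-t)-r_\tau(t)}{t^2}
=\sum_{b:\ u_b(p)=0}\kappa\bigl(Du_b(p)v_\tau(p)\bigr)\,A_\tau(p)^{-1}J_{\tau b}(p).
\end{equation}

\smallskip\noindent{\bf Step 3: From $m$ to $m+1$.}
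Assume \eqref{cycle} for some $m<n$, and fix any $p=(y,z)$ near the origin. For small $|t|$, the points $\Gamma_\tau(z+te)$ with $\Gamma_\tau(z)=y$ are separated from the other points $\Gamma_\tau(z+te)$. Their part of the measure in \eqref{cycle} therefore vanishes, and so does its first moment:
\[
\sum_{\tau:\ u_\tau(p)=0}c_\tau\otimes\Gamma_\tau(z+te)=0 .
\]
Subtracting the constant and linear terms in $t$, we may replace $\Gamma_\tau(z+te)$ by $r_\tau(t)$. Then \eqref{bend} yields
\[
\sum_{(\tau,b):\ u_\tau(p)=0,\ u_b(p)=0}
\kappa\bigl(Du_b(p)v_\tau(p)\bigr)\;c_\tau\otimes\bigl(A_\tau(p)^{-1}J_{\tau b}(p)\bigr)=0 .
\]
This is the hypothesis of Lemma~\ref{freeze} for the sets $E_{(\tau,b)}=\{u_\tau=0,\ u_b=0\}$. Each coefficient is continuous on its set, and its value at the origin is the expression in \eqref{tensor}.

If that value is nonzero, then $\partial_{m+1}u_b(0)\ne0$. The Jacobian of $(u_\tau,u_b)$ in the first $m+1$ variables is then lower triangular and invertible at the origin, so $E_{(\tau,b)}$ is a graph in $\RR^{m+1}\times\RR^{d-m-1}$. It is horizontal exactly when $\partial_ru_b(0)=0$ for all $r>m+1$, that is, when $(\tau,b)$ is admissible. Lemma~\ref{freeze} now gives \eqref{cycle} for $m+1$.

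\smallskip\noindent{\bf Step 4: Antisymmetrization.}
Taking $m=n$ and $z=0$ in \eqref{cycle} gives $\sum_\tau c_\tau=0$. Let $\pi_k$ be the projection onto the first $k$ coordinates. Define a linear functional $\Lambda$ on $\RR^1\otimes\cdots\otimes\RR^{n-1}$ by
\[
\Lambda(\xi_2\otimes\cdots\otimes\xi_n)
=\prod_{k\in\{1,2,4,\dots,n/2\}}\det(\pi_k\xi_{k+1},\dots,\pi_k\xi_{2k}),
\qquad \xi_i\in\RR^{i-1}.
\]
It is well defined because each $\xi_i$ occurs in exactly one determinant.

Write $\tau|k=(j_1,\dots,j_k)$ and evaluate everything at the origin. By \eqref{tensor},
\[
c_\tau=J_{0j_1}\,\kappa(\alpha_1)\cdots\kappa(\alpha_n)\;\xi_2\otimes\cdots\otimes\xi_n,
\qquad \xi_i=A_{\tau|(i-1)}^{-1}J_{\tau|(i-1),\,j_i}.
\]
Since $A_{\tau|(i-1)}$ is lower triangular, $\pi_k\xi_i=A_{\tau|k}^{-1}J_{\tau|k,\,j_i}$ for $k<i$. Hence
\[
\det(\pi_k\xi_{k+1},\dots,\pi_k\xi_{2k})
=\frac{\det\bigl(J_{j_aj_b}\bigr)_{1\le a\le k<b\le2k}}{\alpha_1\cdots\alpha_k}.
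\]
Thus $\Lambda(c_\tau)=\gamma_\tau\Delta_\tau(0)$, which proves \eqref{sum}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{criterion}]
Suppose that a generalized network $\Phi$ of depth at most $s$ agrees with $\Psi$ near $p$. After an invertible affine change of the input, we may assume that $p=0$ and $Du_{j_i}(0)=e_i^\top$ for $i\le n$.

Take together all neurons of both networks that are critical at the origin. The other neurons are critical at no nearby point. Put $u_0=\Psi-\Phi$, reverse the sign of $J_{0b}$ for the neurons of $\Phi$, and set $J_{ab}=0$ for neurons of different networks. By Lemma~\ref{chain}, formula \eqref{kink} holds for this system, so Lemma~\ref{invariant} applies.

Consider a sequence $\tau'=(i_1,\dots,i_n)$ that contributes a nonzero term to \eqref{sum}. None of the matrices in $\Delta_{\tau'}(0)$ has a zero column, so all neurons of $\tau'$ belong to the same network as $i_1$. Let $\lambda_k$ be the smallest layer number among $i_1,\dots,i_k$. None of the matrices has a zero row. In particular, for $k\in\{1,2,4,\dots,n/2\}$, a neuron $i_a$ with $a\le k$ in layer $\lambda_k$ satisfies $J_{i_ai_b}(0)\ne0$ for some $k<b\le2k$. Therefore $\lambda_{2k}\le\lambda_k-1$, and
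\[
\lambda_1\ge\lambda_n+s\ge s+1 .
\]
So $\tau'$ lies in $\Psi$. By assumption (i), the only admissible sequence of length $n$ in $\Psi$ is $\tau$. Hence \eqref{sum} reduces to $\gamma_\tau\Delta_\tau(0)=0$, contrary to assumption (ii).
\end{proof}

\section{Proof of Theorem~\ref{main} and Theorem~\ref{generic}}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Let $n=2^s$. For a large constant $M$, implement every match of the tournament by two neurons,
\[
\mu(a,b)=\rho(a+M)-M+\rho(b-a),
\]
and finish with the neuron $\rho(T_s)$. This network has depth $s+1$ and $O(n)$ nonzero weights. Exactly $n$ neurons are critical at the origin, namely the final one and the $n-1$ neurons $\rho(b-a)$. Give the final neuron the number $1$. For $k=1,2,4,\dots,n/2$, give the numbers $k+1,\dots,2k$ to the critical neurons of the round with $k$ matches.

Define maps $U_k:\RR^k\to\RR^k$ by $U_1(y)=y$ and
\[
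U_{2k}(a_1,b_1,\dots,a_k,b_k)
=\Bigl(U_k\bigl(\mu(a_1,b_1),\dots,\mu(a_k,b_k)\bigr),\ b_1-a_1,\dots,b_k-a_k\Bigr).
\]
The differential of $(a,b)\mapsto(\mu(a,b),b-a)$ at the origin is the invertible map $(a,b)\mapsto(b,b-a)$. By induction, every $DU_k(0)$ is invertible.

We have $(u_1,\dots,u_n)=U_n(x)$, so assumption (i) of Proposition~\ref{criterion} holds for $\tau=(1,\dots,n)$. For $k\le n/2$ we have $(u_1,\dots,u_k)=U_k(y)$, where $y_1,\dots,y_k$ are the results of the round with $k$ matches. The output of neuron $k+i$ enters the later layers only as a summand of $y_i$. Hence
\[
\bigl(J_{ab}(0)\bigr)_{1\le a\le k<b\le2k}=DU_k(0).
\]
As $J_{01}=1$, assumption (ii) holds as well, and the lower bound follows.

Finally, $L\le\lceil\log_2(d+1)\rceil$ is equivalent to $2^{L-1}\le d$. For such $L\ge1$, the function $F_{L-1}$ of the first $2^{L-1}$ variables lies in $\cS_L(d)$. Setting the other variables to zero shows that it is not in $\cS_{L-1}(d)$.
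\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{generic}]
Let $n=2^{L-1}$, and let $B_1,\dots,B_{L+1}$ be the weight matrices. All neurons are critical at the origin, and $\rho'(0)=1$. Put $B_{\ell',\ell}=B_{\ell'}\cdots B_{\ell+1}$ for $0\le\ell<\ell'\le L$. The differentials $Du_b(0)$ are the rows of the matrices $B_{\ell',0}$. For $\ell\ge1$, the numbers $J_{ab}(0)$ between layers $\ell'$ and $\ell$ are the entries of $B_{\ell',\ell}$.

Fix $\ell$ and stack the matrices $B_{\ell',\ell}$ for $\ell<\ell'\le L$. We claim that, for $k\le n+1$, the minor formed by any $k$ rows and the first $k$ columns is a nonzero polynomial in the weights. To see this, choose the rows of $B_{\ell+1}$ to be distinct vectors of the form $(1,t,\dots,t^n,0,\dots,0)$. There are at least $n+1$ of them, so they span all vectors of this form. We can therefore choose $B_{\ell+2},\dots,B_L$ in turn so that all rows of the stack are distinct vectors of this form. The minors are then nonzero Vandermonde determinants, which proves the claim. So for almost all weights, all these minors and all output weights are nonzero.

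Let $\tau$ consist of the first neuron of layer $L$, followed by the first $2^{L-1-\ell}$ neurons of layer $\ell$ for $\ell=L-1,\dots,1$. It has length $n$. The minors with $\ell=0$ show that any $n+1$ of the differentials $Du_b(0)$ are independent, which gives assumption (i) of Proposition~\ref{criterion}. The determinants in $\Delta_\tau(0)$ are, up to sign, among the minors with $\ell\ge1$, and $J_{0j_1}$ is an output weight. This gives assumption (ii).
\end{proof}

\section{Proof of Theorem~\ref{closure}}

\begin{proof}[\bf Proof of Theorem~\ref{closure}]
Let $\cC_{L,W}$ be the uniform closure on $\Omega$ of the networks of depth $L$ and width at most $W$. If $g_1,\dots,g_k\in\cC_{L,W}$, then their linear combinations lie in $\cC_{L,kW}$. Since $\rho$ is Lipschitz, all functions $c_0+\sum_ic_i\rho(a_ig_i+b_i)$ lie in $\cC_{L+1,kW}$. In particular, $\cC_{L,W}\subset\cC_{L+1,W}$, and the reciprocal of a positive element of $\cC_{L,W}$ lies in $\cC_{L+1,W}$. All limits below are uniform on $\Omega$.

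\smallskip\noindent{\bf Step 1: The first two layers.}
For affine $\ell$ and small $t$ we have $\rho(t\ell-1)=-1+1/(2-t\ell)$. For $k\ge1$, the $k$-th difference quotients in $t$ at $0$ use $k+1$ neurons and converge to a nonzero multiple of $\ell^k$. So all polynomials up to a given degree lie in a single $\cC_{1,W}$. For polynomials $p,q$, as $t\downarrow0$,
\[
\frac{\rho(tp)-tp}{t^2}\to (p_-)^2,
\qquad
\frac{((p+tq)_-)^2-(p_-)^2}{t}\to-2q\,p_- .
\]
The first limit places $(p_-)^2$ in $\cC_{2,W}$, with $W$ depending only on $d$ and the degree of $p$. The second, together with $|p|=p+2p_-$, then places $q|p|$ in some $\cC_{2,W}$.

Let $\cR$ be the span of all functions $q|p|$. It is a ring, because $|p_1||p_2|=|p_1p_2|$. Each of its finite-dimensional subspaces lies in a single $\cC_{2,W}$.

\smallskip\noindent{\bf Step 2: The pieces of $f$.}
Number the $N$ neurons of a network for $f$ layer by layer. For $\omega\in\{-1,1\}^N$ let
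\[
X_\omega=\{x\in\Omega:\ \omega_ju_j(x)\ge0\text{ for all }j\}.
\]
These compact sets cover $\Omega$. Follow the network with the branches prescribed by $\omega$, writing each quantity as a fraction of polynomials. Start with denominator $1$, multiply denominators when forming affine combinations, and replace $P/Q$ by $P/(Q-P)$ on a negative branch. This produces fractions $P_{\omega,j}/Q_{\omega,j}$ for the $u_j$ and $P_\omega/Q_\omega$ for the output.

By induction on $j$, wherever the first $j-1$ sign conditions hold, we have $Q_{\omega,j}\ge1$ and $u_j=P_{\omega,j}/Q_{\omega,j}$. It follows that
\[
h_\omega=\sum_{j=1}^N\bigl(|P_{\omega,j}|-\omega_jP_{\omega,j}\bigr)\in\cR
\]
is nonnegative and vanishes exactly on $X_\omega$. On that set, $Q_\omega\ge1$ and $f=P_\omega/Q_\omega$.

\smallskip\noindent{\bf Step 3: The third layer.}
For $\eta>0$ put
\[
\chi_\omega=\frac{\eta}{\eta+h_\omega},\qquad
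f_\eta=\frac{\sum_\omega\chi_\omega P_\omega Q_\omega}{\sum_\omega\chi_\omega Q_\omega^2}.
\]
The denominator of $f_\eta$ is at least $1$, so
\[
|f_\eta-f|\le\sum_\omega\chi_\omega\,\bigl|Q_\omega(P_\omega-fQ_\omega)\bigr| .
\]
The right side is continuous and decreases pointwise to zero as $\eta\downarrow0$. By Dini's theorem, $f_\eta\to f$.

Multiplying numerator and denominator by $\prod_\omega(\eta+h_\omega)$ gives $f_\eta=F_\eta/G_\eta$, where $G_\eta>0$ and $F_\eta,G_\eta$ are polynomials in $\eta$ with coefficients in $\cR$. Thus all functions $G_\eta+tF_\eta G_\eta$ lie in one finite-dimensional subspace of $\cR$, and hence in one $\cC_{2,W}$. They are positive when $\eta$ is fixed and $t$ is small. Since
\[
f_\eta=\lim_{t\to0}\frac1t\Bigl(\frac1{G_\eta}-\frac1{G_\eta+tF_\eta G_\eta}\Bigr),
\]
every $f_\eta$ lies in the closed set $\cC_{3,2W}$. So does $f$, which proves (i).

\smallskip\noindent{\bf Step 4: The size of the weights.}
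Let $E(B)$ be the least uniform distance on $\Omega$ from $F_s$ to a network of depth $3$ and width at most $W$ whose parameters are bounded by $B$. The minimum is attained by compactness, so $E(B)>0$ by Theorem~\ref{main}. The function $E$ is nonincreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function on a half-line is bounded by a power of its argument near infinity \cite[Section 2.6]{BCR}. Applied to $1/E$, this gives $C,B_0>0$ with $E(B)\ge B^{-C}$ for $B\ge B_0$. If $E(B)\le\varepsilon<E(B_0)$, then $B>B_0$ and $B\ge\varepsilon^{-1/C}$. This proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
\bibitem{AHM} G. Averkov, C. Hojny, M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. ICLR, 2025.
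\bibitem{BBHRY} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
\bibitem{BBHSY} E. Bakaev, F. Brunck, C. Hertrich, J. Stade, A. Yehudayoff. Better neural network expressivity: subdividing the simplex. Preprint, 2025.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{PP} Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557.
\bibitem{Fef} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem{GHL} M. Grillo, C. Hertrich, G. Loho. Depth-bounds for neural networks via the braid arrangement. Preprint, 2025.
\bibitem{HHL} C. Haase, C. Hertrich, G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. ICLR, 2023.
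\bibitem{HI} M. Henriksen, J. R. Isbell. Lattice-ordered rings and function rings. \emph{Pacific J. Math.} 12, 1962.
\bibitem{HBDS} C. Hertrich, A. Basu, M. Di Summa, M. Skutella. Towards lower bounds on the depth of ReLU neural networks. NeurIPS, 2021.
\bibitem{HJX} J. Hu, P. Jin, S. Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856.
\bibitem{LFZ} J. Li, H. Feng, D.-X. Zhou. SignReLU neural network and its approximation ability. arXiv:2210.10264.
\bibitem{LS} G. Lin, W. Shen. Research on convolutional neural network based on improved Relu piecewise activation function. \emph{Procedia Computer Science} 131, 2018.
\bibitem{NN} J. Nakhleh, R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{Par} A. N. Parshin. On the arithmetic of two-dimensional schemes. I. Distributions and residues. \emph{Math. USSR Izv.} 10, 1976.
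\bibitem{PRV} P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. arXiv:1806.08459.
\bibitem{Pin} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{RK} D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
\bibitem{Saf} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
\bibitem{ZSY} Z. Shen, H. Yang, S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\end{thebibliography}

\end{document}
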